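# Trivial Subjective Games without Randomizing Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsushima (1997) showed that players who learn their payoffs from noisy signals come to perceive a *trivial* game, in which one action of each player appears better than all her others whatever the opponents do. His theorem assumes that the opponents take every action, forever, with probability bounded away from zero. It therefore does not apply when the opponents are learners of the same kind.

This paper removes that assumption. We consider a finite society of myopic learners whose private signals have joint full support, whose evaluations adapt within a bounded time, and whose different actions do not have tied worst-case payoffs. Each player either has inertia or follows a rule from a class that includes averaging over the last $s$ periods. We prove that play becomes constant and all subjective games become trivial, almost surely and with a geometric bound on the waiting time. Matsushima's theorem is the case of one learner. For a player with inertia, we also prove triviality in generic games against any opponents with inertia, allowing exponential smoothing.

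The maximin prediction does not survive. If evaluations never fall below true minimal payoffs, the possible outcomes are exactly the pure profiles that secure every player her maximin payoff.

**JEL Classification Numbers:** C72, C73, D83.

**Keywords:** subjective game, trivial game, inductive learning, imperfect monitoring, bounded recall.

## 1. Introduction

A player who does not know her payoff function can keep a table, with a row for each of her actions and a column for each signal about the opponents' actions. The players' tables form the *subjective game*. Matsushima (1997, Theorem 2) proved that, under certain conditions on learning, arbitrarily small observation errors make this game trivial in the long run: every entry in one row exceeds every entry in the other rows. The dominant row belongs to the maximin action.

His full-support condition requires every action profile of the opponents to have probability at least $\varepsilon$ in every period. Yet his conclusion is that each learner ends up with one action. He reconciles the two by appealing to programmed or newborn opponents. This leaves open whether triviality comes from learning or from these outsiders.

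The closest result for players who all learn is due to Huck and Sarin (2004). They prove that limited-memory players converge in generic games. Their players assess each action as a whole, so there is no perceived payoff matrix. With a matrix, a change of belief can revive an abandoned action, and a false signal can copy a high payoff into a new column. Both effects must be controlled here.

We obtain three results.

1. **Arbitrary opponents with inertia (Theorem 1).** Suppose that a learner and her opponents repeat their actions with probability bounded away from zero, and that her signal has full support. The opponents may otherwise behave in any way. For adaptive rules, including exponential smoothing, her table becomes trivial in almost every finite game.

2. **A society of learners (Theorem 2).** This is the main theorem. It assumes jointly full-support signals, adaptation in bounded time, and a no-tie condition. It needs neither randomizing opponents nor Matsushima's Minimal Evaluation condition, which bounds evaluations below by the true minimal payoffs. For a class of rules based on recent experience it also dispenses with inertia. Play may then be deterministic apart from observation errors and tie-breaking.

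3. **The outcomes (Theorem 3).** If Minimal Evaluation is restored, the possible limits, over all admissible procedures, are exactly the pure profiles that secure each player her maximin payoff.

Section 2 gives an example. Section 3 studies one decision maker, and Section 4 proves the main theorem. Section 5 gives applications and shows what fails when assumptions are dropped. Section 6 discusses experimentation and open cases. Section 7 reviews related work.

## 2. Unlearning the Prisoner's Dilemma: An Example

Two players repeatedly play the game on the left of Figure 1. Each misreads the other's action with probability $e\in(0,1)$, independently across players and periods. Both use the *one-period rule*. A player writes her latest payoff into the cell given by her action and her signal, expects that signal to recur, and chooses the best action in its column. Both start with the true table and expect defection.

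$$
\begin{array}{c|cc} &C&D\\\hline C&2&0\\ D&3&1\end{array}
\qquad\qquad
\begin{array}{c|cc} &C&D\\\hline C&0&0\\ D&1&1\end{array}
\qquad\qquad
\begin{array}{c|cc} &C&D\\\hline C&2&2\\ D&1&1\end{array}
$$

*Figure 1: The objective payoffs and the two long-run tables*

Call a date *regular* if both are about to defect, both $C$ rows are correct, and both $(D,D)$ entries equal 1. From a regular date there are three cases.

**Case 1: Nobody errs.** The next date is regular.

**Case 2: Both err.** Both $D$ rows become $(1,1)$, and both players cooperate. Each then writes 2 in whichever column she observes. They cooperate forever and eventually hold the right-hand table.

**Case 3: One errs, say player 1.** In the next period she alone cooperates, and in the period after that both defect. If she errs again while cooperating, her $C$ row becomes $(0,0)$ and she never cooperates again. If nobody errs in that period, the next date is regular. If only player 2 errs, one further period without errors restores regularity.

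So an excursion from a regular date leads to permanent cooperation through Case 2 with probability $e^2$. It rules out permanent cooperation through a double error in Case 3 with probability $2e^2(1-e)$. All other ways of failing to return have total probability at most $4e^3$. Hence

$$\Pr(\text{both eventually cooperate forever})=\tfrac13+O(e).$$

By Theorems 2 and 3 below, the players otherwise end up defecting and holding the middle table. The subjective game is trivial in both events. But with probability close to $1/3$, however rare the errors, its dominant action is one that is objectively dominated.

## 3. Triviality in Persistent Environments

A decision maker has a finite set $A$ of at least two actions and a finite set $\Phi$ of signals. In period $t\ge1$ she chooses $a(t)$, then receives a payoff $y(t)$ and a signal $\phi(t)$. A *history* records everything that has happened, including what she has not observed.

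At the end of period $t\ge 0$ she holds a *table* $v_t:A\times\Phi\to\mathbb R$ and *beliefs* $\delta_t^a\in\Delta(\Phi)$, $a\in A$, all determined by the history. A pair $(a,\phi)$ is a *cell*. A *maximizer* is an action that maximizes

$$V_t(a)=\sum_{\phi}\delta^a_t(\phi)\,v_t(a,\phi).$$

**Definition 1.** A table $v$ is *trivial with dominant action* $a^*$ if $v(a^*,\phi)>v(b,\psi)$ for all $b\ne a^*$ and all $\phi,\psi$.

Fix $\varepsilon>0$. The first three conditions are Matsushima's.

**Condition 1 (Consistency).** After every history through $t$, each maximizer is chosen with probability at least $\varepsilon$. An action that is neither a maximizer nor $a(t)$ is not chosen.

**Condition 2 (Independence of Irrelevant Experiences).** The tables $v_t$ and $v_{t-1}$ agree outside the cell $(a(t),\phi(t))$.

**Condition 3 (Law of Inertia).** After every history through $t\geq1$, the action $a(t)$ is repeated with probability at least $\varepsilon$.

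The next condition takes the place of full support on the opponents' actions.

**Condition 4 (Persistence).** Given any history through $t$, and given $a(t+1)=a(t)$, the event $\{y(t+1)\le y(t),\ \phi(t+1)=\phi\}$ has probability at least $\varepsilon$ for every $\phi$.

In a fixed simultaneous-move game, this holds if two things have conditional probability bounded away from zero: the opponents' repeating their last profile, and each signal given the current actions. The opponents may be forward-looking and may know her rule. The signal may be public.

**Condition 5 (Approximate Adaptation).**

(a) For every $\eta>0$ there is an integer $s$ with the following property. If in each of the $s$ periods ending at $t$ she chose $a$, observed $\phi$ and earned at most $x$, then $v_t(a,\phi)\le x+\eta$ and $\delta_t^b(\phi)\ge1-\eta$ for all $b$.

(b) If the cell $(a,\phi)$ occurs infinitely often, then $\liminf_t v_t(a,\phi)\ge L(a)$. Here $L(a)$ is the lower limit of the payoffs in the periods when $a$ is chosen.

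Adaptation is *exact* if (a) also holds for $\eta=0$. An example is to average the last $s$ payoffs in each cell and to use the frequencies of the last $s$ signals as beliefs. With bounded payoffs, exponential smoothing of entries and beliefs satisfies Condition 5, though not exactly.

**Theorem 1.** *Suppose that payoffs are bounded and Conditions 1–5 hold. Let $L=\liminf_t y(t)$. The following hold almost surely.*

*(i) Every action $a$ chosen infinitely often has $L(a)=L$.*

*(ii) If only one action $a^*$ is chosen infinitely often, then for all $b\ne a^*$ and all $\phi,\psi$,*

$$\lim_t v_t(b,\psi)\le L\le\liminf_t v_t(a^*,\phi).$$

*(iii) Suppose that the payoffs of the actions lie in pairwise disjoint finite sets $Y(a)$. Then only one action is chosen infinitely often. Suppose also that adaptation is exact, or that no evaluation of one action ever lies in the payoff set of another. Then the table is trivial from some period on.*

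The last alternative in (iii) covers exponential smoothing in Lebesgue-almost every finite game. Indeed, fix the smoothing weights and the initial table. The possible evaluations of $b$ then form a countable set that depends only on the payoffs of $b$.

The idea of the proof is that a low payoff which recurs infinitely often must sometimes last long enough for noise to copy it across a whole row.

**Proof of Theorem 1.** Fix $a$, $\psi$, $x$ and $\eta>0$. Take $s$ from Condition 5(a), and put $k=s|\Phi|$. Suppose that $a(t)=a$ and $y(t)\le x$. With conditional probability at least $\varepsilon^{2k+1}$, the following *run* occurs:

- For $k$ periods she chooses $a$ and earns at most $x$.
- During these periods the signals pass through $\Phi$ in blocks of length $s$, ending with $\psi$.
- In the next period she chooses a maximizer, and one different from $a$ if there is one.

At $t'=t+k$, Conditions 2 and 5(a) give

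$$v_{t'}(a,\phi)\le x+\eta\ \text{ for all }\phi,\qquad \delta_{t'}^b(\psi)\ge1-\eta\ \text{ for all }b.\tag{1}$$

We use Lévy's conditional Borel–Cantelli lemma (Williams 1991, §12.15). It says that events $B_r$ adapted to a filtration $(\mathcal G_r)$ occur infinitely often, almost surely on the event $\sum_r\Pr(B_r\mid\mathcal G_{r-1})=\infty$. Apply it along each residue class of $t$ modulo $k+1$. Almost surely, if $\{a(t)=a,\ y(t)\le x\}$ occurs infinitely often, so does the run. This holds simultaneously for all $a,\psi$ and all rational $x,\eta$. In particular, every cell of an action chosen infinitely often occurs infinitely often.

(i) Suppose that $a$ and $b$ are chosen infinitely often and $L(a)<L(b)$. Take rationals with $L(a)<x<x+\eta<L(b)$. By Condition 5(b), all entries of row $b$ eventually stay above $x+\eta$. At the end of a late run, (1) shows that $a$ is not a maximizer, so she leaves it. Row $a$ is then frozen below row $b$, and by Condition 1 she never returns. This is a contradiction. Since $A$ is finite, the common value of the $L(a)$ is $L$.

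(ii) The second inequality is Condition 5(b). For $b\ne a^*$, row $b$ is eventually constant. Denote it by $v_\infty(b,\cdot)$, and let $M$ bound its absolute values. Take a rational $x>L$. At the end of a late run for $a^*$ she does not switch, so $a^*$ is the only maximizer. By (1),

$$v_\infty(b,\psi)-2M\eta\le V_{t'}(b)<V_{t'}(a^*)\le x+\eta.\tag{2}$$

Let $x\downarrow L$ and $\eta\downarrow0$.

(iii) We have $L(a)\in Y(a)$, so (i) gives uniqueness of $a^*$. The payoff $L$ occurs infinitely often. Under exact adaptation, the run argument also applies with $\eta=0$ and each $x\in\bigcup_aY(a)$. Then (2) with $x=L$ gives $v_\infty(b,\psi)<L$. Under the other alternative, the same strict inequality follows from (ii) and $L\in Y(a^*)$. In both cases the second inequality in (ii) gives eventual triviality. **Q.E.D.**

## 4. Trivial Games in a Society of Learners

Let $N=\{1,\dots,n\}$, $n\ge1$, be a set of learners. Player $i$ has actions $A_i$, signals $\Phi_i$, a table $v_{i,t}$ and beliefs as in Section 3. From now on, $a$ denotes a profile in $A=\prod_iA_i$. Given the history, the players choose independently. A payoff vector $y(t)$ and a signal vector $\phi(t)$ are then drawn from a law that may depend on the history and on $a(t)$.

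In a subjective game, each action profile of a player's opponents is identified with one of her signals, and her payoff is read from her table. If all tables are trivial, the subjective game of any group of players is therefore trivial in Matsushima's sense.

**Condition 6 (Noisy Monitoring).** For each profile $a$ there are numbers $\ell_i(a)$ and vectors $y^j(a)\in\mathbb R^n$, for $i,j\in N$, with $y^j_j(a)=\ell_j(a)$. After every history, given $a(t)=a$:

(a) $y_i(t)\ge\ell_i(a)$ for all $i$;

(b) the event $\{y(t)=y^j(a),\ \phi(t)=\phi\}$ has probability at least $\varepsilon$ for every $j$ and every $\phi\in\prod_i\Phi_i$.

Thus $\ell_j(a)$ is player $j$'s worst payoff at $a$, and $y^j(a)$ is an outcome in which she receives it. The condition places no restriction on anyone's choices.

In a fixed game $u$, take $\ell_i=u_i$ and $y^j=u$. The condition then says only that every signal vector has probability at least $\varepsilon$. Under independent random matching in a finite population, $y^j(a)$ is the payoff vector of the worst matching for $j$.

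**Condition 7 (Uniform Adaptation).** There is an integer $s\geq1$ such that:

(a) If in each of the $s$ periods ending at $t$ player $i$ chose $a_i$, observed $\phi_i$ and earned the same amount $x$ of the form $y^j_i(a_i,a_{-i})$, then $v_{i,t}(a_i,\phi_i)=x$ and all her beliefs are concentrated on $\phi_i$.

(b) If a profile $a$ is played throughout an interval ending at $t$, and she observes $\phi_i$ in $s$ consecutive periods of that interval, then $v_{i,t}(a_i,\phi_i)\ge\ell_i(a)$.

Part (b) holds whenever an entry is at least the smallest of the last $s$ payoffs in its cell. It does not restrict the initial table.

The next condition, with the same $s$, is an alternative to inertia.

**Condition 8 (Reliance on Recent Experiences).**

(a) Player $i$'s evaluations lie in a finite set $W_i$.

(b) Her belief $\delta_{i,t}$ is the same for all her actions. It satisfies $\delta_{i,t}(\psi)\le\delta_{i,t-1}(\psi)$ for $\psi\ne\phi_i(t)$, and it is concentrated on $\phi_i$ whenever her last $s$ signals all equal $\phi_i$.

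(c) If she chose the same action in the $s$ periods ending at $t$, then $v_{i,t}(a_i(t),\phi_i(t))$ is at least her smallest payoff in those periods.

The leading example is the *$s$-period rule*. The player looks at the last $s$ periods, or at all periods if there have been fewer. Her belief is the frequency of signals in those periods. She sets the current cell equal to its average payoff in those periods. With finitely many possible payoffs, this rule satisfies Conditions 2, 7 and 8 for every $s$ and every initial table.

Conditions 7 and 8 remain true when $s$ is increased, so we take one $s$ for all players.

**Condition 9 (No Ties).** There is $w_i\in[-\infty,\infty)$ such that the largest entry of $i$'s table is never below $w_i$, and

$$\ell_i(a)=\ell_i(a')\ge w_i\quad\Longrightarrow\quad a_i=a_i'.$$

In a fixed game, this holds with $w_i=-\infty$ whenever different actions of $i$ never pay her the same amount.

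**Definition 2.** The society is *settled at $a$* at date $t$ if $a$ has been played throughout an interval ending at $t$, each player has observed each of her signals in $s$ consecutive periods of that interval, and every player $i$ satisfies

$$v_{i,t}(b,\psi)<\ell_i(a)\qquad\text{for all }b\ne a_i\text{ and all }\psi.\tag{3}$$

**Theorem 2.** *Suppose that Condition 6 holds. Suppose that every player satisfies Conditions 1, 2, 7 and 9, and at least one of Conditions 3 and 8. Then almost surely the society becomes settled, at a first date $T$ and a random profile $a^*$. Moreover:*

*(i) The profile $a^*$ is played in every period from $T$ on.*

*(ii) At every date from $T$ on, each player $i$'s table is trivial with dominant action $a_i^*$.*

*(iii) There is an integer $K$, depending only on $n$, $s$ and the sizes of the sets $A_i,\Phi_i,W_i$, such that for all integers $k\ge0$,*

$$\Pr(T>1+kK)\le\bigl(1-\varepsilon^{(n+1)K}\bigr)^k.$$

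**Remark.** To recover Matsushima's Theorem 2, apply this result to each of his players separately. Take $n=1$, treat the opponents as part of the environment, and let $\ell(b)$ be his minimal payoff $\underline u(b)$.

- His full-support condition gives Condition 6, with $\varepsilon^2$ in place of $\varepsilon$, even for history-dependent payoffs.
- His Uniform Adaptation is Condition 7(a).
- His Minimal Evaluation, $v_t(b,\cdot)\ge\underline u(b)$, gives Condition 7(b).
- Minimal Evaluation and uniqueness of the maximin action give Condition 9, with $w=\max_b\underline u(b)$.

Then (3) gives $\underline u(a^*)>\underline u(b)$ for all $b\ne a^*$, so $a^*$ is the maximin action.

To prove Theorem 2, we construct from any history a continuation of bounded length that ends in a settled society. We use signals to lead dissatisfied players, one at a time, to their highest unused entries. While a player's belief moves between two columns, she may try other actions, and the opponents' reactions may raise her entries. The following lemma shows that this does not undo the progress.

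**Lemma 1.** *Let $0\le\lambda_0\le\lambda_1\le1$, $q_0\le z$ and $q'\le z$. If*

$$(1-\lambda_0)d+\lambda_0(q_0-q')\ \ge\ 0\ >\ (1-\lambda_1)d+\lambda_1(q_1-q'),$$

*then $q_1<z$.*

**Proof.** Suppose that $q_1\ge z$. The affine function $f(\lambda)=(1-\lambda)d+\lambda(q_1-q')$ has $f(\lambda_0)\ge0$ because $q_1\ge q_0$. It has $f(1)\ge0$ because $q_1\ge q'$. Hence $f(\lambda_1)\ge0$, a contradiction. **Q.E.D.**

**Proof of Theorem 2.** If the society is settled at $a$, Condition 7(b) and (3) make each table trivial with dominant action $a_i$. This action is both the last action and the only maximizer, so it is repeated. The other rows do not change, and the society stays settled. This proves (i) and (ii) on the event $T<\infty$.

It remains to show that, after any history of positive length, the society is settled within $K$ periods with probability at least $\varepsilon^{(n+1)K}$. Call a player *inert* if she satisfies Condition 3. Every other player satisfies Condition 8.

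In each period we prescribe actions, a payoff vector $y^j(a)$ and signals, as functions of the past. Every prescribed action will be a maximizer or a repetition by an inert player. Each period's prescription then has conditional probability at least $\varepsilon^{n+1}$. So it suffices to reach a settled society in a bounded number of periods. Throughout, "bounded" means bounded in terms of the quantities listed in (iii).

A player's *active* cell at date $t$ is $(a_i(t),\phi_i(t))$. Her other cells are *passive*. A cell keeps its value for as long as it stays passive.

**Step 1: The prescription.** We maintain a designated player $j$ and a designated signal for each player. These are arbitrary at the start. In a *normal period*:

- Inert players repeat their actions.
- Every other player repeats her action if it is a maximizer, and otherwise switches to a maximizer.
- The payoff vector is $y^j(a)$, and the designated signals occur.

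A *rest* is a date at which the last $s$ periods had one profile $a$, the payoff vector $y^j(a)$ and the designated signals, and at which each non-inert player's action is a maximizer. At a rest, Condition 7(a) shows that $i$'s active entry is $y^j_i(a)$ and that her belief is concentrated on her designated signal. Her table and belief then stay fixed as long as her action, payoff and signal do.

Run normal periods until a rest. At each rest, do the following. If every player satisfies (3), go to Step 5. Otherwise let $i$ be the first player who violates (3). If $j\ne i$, make $i$ the designated player. If $j=i$, *call* her, as described next. In either case, then run at least one normal period and continue until the next rest.

At a call of $i$, let $\phi$ be her designated signal. Her active entry is $x=\ell_i(a)$. Let $z$ be her largest passive entry, which we call the *level* of the call. Since she violates (3), we have $z\ge x$. The call is *tight* if $z=x$.

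Choose a passive cell $(b,\psi)$ of value $z$, the *target*. In a tight call choose it with $b\ne a_i$, which is possible because she violates (3). Make $\psi$ her designated signal. There are two cases.

*Case A: She is inert, or the call is tight.* Keep the profile and the payoffs fixed for $s$ periods, with the designated signals. Then, if $b\ne a_i$, add one period in which she chooses $b$ and the others repeat, with payoffs and signals as in a normal period.

This is admissible for the others, because their experiences do not change during the $s$ periods. If $i$ is not inert, then $z=x$, so all entries outside row $a_i$ are at most $x$. By Condition 8(b), her belief stays on $\{\phi,\psi\}$. By Condition 8(c), the entries of row $a_i$ on the support of her belief are at least $x$. So $a_i$ remains a maximizer during these periods.

Whether or not she is inert, after the $s$ periods the entry $(a_i,\psi)$ equals $x$ and her belief is concentrated on $\psi$. If $b\neq a_i$, then $b$ is a maximizer, as required. In Case A the target always becomes active.

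*Case B: She is not inert and $x<z$.* The call consists only of the change of designated signal. Here $\psi\ne\phi$, because at a rest her entries in column $\phi$ are at most $x$.

**Step 2: The time between calls is bounded.** Between successive calls, of any players, the designated signals are fixed. After $s$ periods, each non-inert player's belief is concentrated on her designated signal. From then on, each of her switches replaces one passive value in that column by a strictly smaller element of $W_i$. She can make at most $|A_i||W_i|$ such switches. Inert players do not switch in normal periods. So the number of switches between calls is bounded.

Any $s+1$ consecutive normal periods with the same designated player and no switch contain a rest. Suppose that the designated player is changed to $i$ and nobody switches before the next rest. Then the profile and all passive entries are unchanged, so $i$ is called at that rest. Hence the next call, or Step 5, is reached in bounded time. The same argument applies before the first call.

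**Step 3: What a call leaves behind.** We claim the following.

> From a call of $i$ at level $z$ until her next call (or Step 5), every cell of hers that turns passive does so with value less than $z$. The only exception is that, during a tight call at profile $a$, cells of row $a_i$ may turn passive with value $z$.

In Case A, only $(a_i,\phi)$ and $(a_i,\psi)$ can turn passive during the call, and they do so with value $x$. An inert player's active cell does not move again before her next call. This proves the claim for her.

In Case B, the cell $(a_i,\phi)$ turns passive with value $x<z$. It remains to examine the later switches of a non-inert player, in either case.

Put $\lambda_t=\delta_{i,t}(\psi)$. By Condition 8(b), $\lambda_t$ is nondecreasing from the date of the call, and

$$V_{i,t}(c)=(1-\lambda_t)\,p(c)+\lambda_t\,v_{i,t}(c,\psi),\qquad c\in A_i,$$

where $p(c)$ is the entry $(c,\phi)$ at the call. If $\psi=\phi$, then $\lambda_t=1$ throughout and the formula still holds.

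We argue by induction on her switches, with the hypothesis that all her passive entries are at most $z$. Suppose that she plays $c$ in periods $t_0+1,\dots,t_1$ and then switches to $c'$. For the first such spell in Case B, $t_0$ is the date of the call and $c=a_i$. For the first such spell in Case A, $t_0$ is the end of the $s$ fixed periods and $c=b$.

In every spell, $c$ is a maximizer at $t_0$, and the cell $(c,\psi)$ is passive at $t_0$. So $q_0=v_{i,t_0}(c,\psi)\le z$. The entry $(c',\psi)$ has one value $q'\le z$ from $t_0$ through $t_1$. At $t_1$ she strictly prefers $c'$ to $c$. Apply Lemma 1 with $d=p(c)-p(c')$, $q_1=v_{i,t_1}(c,\psi)$ and the weights $\lambda_{t_0}\le\lambda_{t_1}$. It shows that $(c,\psi)$ turns passive with value $q_1<z$. This completes the induction and proves the claim.

**Step 4: The number of calls is bounded.** Fix $i$ and put $m=|A_i||\Phi_i|$. By Step 3, the levels of her calls never increase.

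The number of different levels is bounded. If she is not inert, they lie in $W_i$. If she is inert, each level is an entry of her table at her first call or one of the numbers $\ell_i(a)$.

Fix a level $z$. At a tight call of this level, $\ell_i(a)=z$ is her largest entry, so $z\ge w_i$. By Condition 9, her action $a_i$ is the same at all tight calls of level $z$. Each of them activates a passive cell of value $z$ outside this row. By Step 3, that cell never again turns passive with value $z$. So there are at most $m$ tight calls of level $z$.

Now consider two consecutive calls of $i$, both of level $z$ and neither tight. The target of the first becomes active before the second. In Case A this is part of the construction. In Case B, suppose that the target stayed passive. At the second call it would still have value $z$ and lie in her designated column. Her action is a maximizer at that rest, so her active entry would be at least $z$. The second call would then be tight, a contradiction.

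By Step 3, the number of her passive cells of value $z$ therefore falls between the two calls. So at most $m$ consecutive calls of level $z$ are not tight. In total there are at most $m+(m+1)m$ calls of level $z$.

Together with Step 2, this shows that Step 5 is reached in bounded time.

**Step 5: Filling the dominant rows.** We are at a rest with profile $a$, and every player satisfies (3). Keep the profile and the payoffs fixed for $s\max_i|\Phi_i|$ periods. Let each player's signals pass through all of $\Phi_i$ in blocks of length $s$.

This is admissible for inert players. Consider a non-inert player. By Condition 8(c), each cell she visits receives a value of at least $y^j_i(a)\ge\ell_i(a)$. By Condition 8(b), her belief is supported on her signal at the rest and the signals she has seen since. Hence $V_{i,t}(a_i)\ge\ell_i(a)$, and (3) makes $a_i$ her only maximizer.

At the end of these periods the society is settled. Applying the resulting probability bound to successive blocks of $K$ periods gives (iii), and hence $T<\infty$ almost surely. **Q.E.D.**

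We next identify the possible limits. Define

$$\underline u_i(b)=\min_{a_{-i}}\ell_i(b,a_{-i}),\qquad \mu_i=\max_{b}\underline u_i(b).$$

*Minimal Evaluation* requires that $v_{i,t}(b,\psi)\ge\underline u_i(b)$ always. It permits the choice $w_i=\mu_i$ in Condition 9.

**Theorem 3.** *Suppose that Condition 6 holds and that $\ell_i(a)=\ell_i(a')\ge\mu_i$ implies $a_i=a_i'$. For a profile $a$, the following are equivalent.*

*(i) $\Pr(a^*=a)>0$ for some learning procedures that satisfy Minimal Evaluation and the hypotheses of Theorem 2.*

*(ii) $\ell_i(a)\ge\mu_i$ for every $i$.*

**Proof of Theorem 3.** Assume (i). By (3) and Minimal Evaluation, $\ell_i(a)>\underline u_i(b)$ for $b\ne a_i$. Also $\ell_i(a)\ge\underline u_i(a_i)$. This gives (ii).

Assume (ii). For $b\ne a_i$ we have $\underline u_i(b)\le\mu_i\le\ell_i(a)$, and equality throughout would be a forbidden tie. Give each player the one-period rule with inertia. Start all entries of row $a_i$ at $\ell_i(a)$, and all entries of each other row $b$ at $\underline u_i(b)$. All the required conditions hold, and $a$ is played forever. **Q.E.D.**

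## 5. Applications and Counterexamples

In the first two examples, a population of even size is paired uniformly at random in each period. Observation errors are independent, and the learners satisfy Minimal Evaluation and the hypotheses of Theorem 2.

**Hawk-Dove Game.** A dove earns 1 against a dove and 0 against a hawk. A hawk earns 3 against a dove and $-1$ against a hawk. Here $\mu_i=0$, and the possible limits are the profiles with at most one hawk. A lone hawk regards "hawk" as dominant, while everyone else regards "dove" as dominant.

**Stag-Hunt Game.** "Stag" earns 3 against itself and 0 against "hare". "Hare" always earns $x\in(0,3)$. The possible limits are all-hare and all-stag. Matsushima's model permits only the former.

In each remaining example, one assumption is dropped and permanent triviality fails.

**Tied Payoffs (Condition 9).** Two players play matching pennies with payoffs $\pm1$ and two noisy signals each. They use the one-period rule without inertia and start with entries $\pm1$. A trivial table has one row $(1,1)$ and one row $(-1,-1)$. If both tables are trivial, the next loser writes $-1$ into her dominant row. So the subjective game is never trivial at two consecutive dates.

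**One Impossible Signal (Condition 6).** A single learner uses the one-period rule with inertia. A safe action pays 0. A risky action pays $-1$ in a bad state and 1 in a good state. State-signal pairs are independent and identically distributed, and all have positive probability except the pair of the bad state and one signal $\psi$. The safe row starts at 0 and the risky row at 1. The risky entry at $\psi$ then remains 1 forever. She takes the risk and loses infinitely often, and after each loss her table is not trivial.

**An Opponent without Persistence (Condition 4).** Keep these two actions and this rule. Let there be three equally likely signals, and let the risky row start at $(1,1,-1)$. An opponent who sees past signals makes the risky action pay $-1$ when two risky entries equal 1, and pay 1 when only one does. The row always contains both signs, so the table is never trivial.

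**Infinitely Many Evaluations (Condition 8(a)).** A single learner without inertia has two actions, paying 0 and 1, and two equally likely signals. She expects the last signal to recur. All entries start at 4. In period $t$ she records her payoff if she has just repeated an action, and records $2+1/t$ otherwise.

She alternates forever. The row just played contains the smallest entry of the table, and its other entry is at least the smallest entry of the other row. So the table is never trivial. With random tie-breaking, this procedure satisfies all of Matsushima's conditions except inertia. Thus inertia cannot simply be deleted from his theorem.

**Stale Evaluations (Condition 8(c)).** In the same environment, let her record a payoff only when the same cell occurs twice running. Start the row of the action paying 1 at $(1,-1)$, and the other row at $(0,0)$. After the second signal she always chooses the action paying 0. The entry $-1$ is never corrected, and the table never changes.

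## 6. Discussion

Condition 1 excludes experiments, but Theorem 2 is robust to rare ones. Suppose that in each period an independent coin, with probability $\gamma\le1/2$, causes the players' choices to be overridden in an arbitrary way. Suppose that the hypotheses of Theorem 2 otherwise hold after every history. Let $f_t$ be the probability that the society is not settled at date $t$, and put $c=(\varepsilon^{n+1}/2)^K$.

A block of $K$ periods has no override with probability at least $\max\{2^{-K},\,1-K\gamma\}$. The proof of Theorem 2 applies from any history, so

$$f_{t+K}\le(1-c)f_t+K\gamma,\qquad\text{and hence}\qquad \limsup_t f_t\le K\gamma/c.$$

At late dates, all tables are therefore trivial with probability $1-O(\gamma)$.

The results have several limits. The waiting-time bound is crude. Theorem 3 lets the initial tables vary, and it does not give the distribution of outcomes from given tables. For players without inertia, we have not settled the cases of a public signal, exponential smoothing, or averaging over the last $s$ visits to each cell. Theorem 1 covers these three cases in generic games when all players have inertia. We also do not know whether the monotonicity in Condition 8(b) is needed.

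## 7. Related Models of Learning

Subjective tables, trivial games, and the use of observation errors to spread one payoff across a row all come from Matsushima (1997). Matsushima (1998a) shows that a single decision maker comes to choose one action. Matsushima (1998b) shows that an individual who is randomly matched in symmetric games with a coordination property comes to perceive an efficient dominant profile. Theorem 2 concerns the joint dynamics of a finite society and needs no symmetry or coordination property.

For learners who keep one assessment per action, Sarin and Vahid (1999) and Sarin (2000) obtain maximin choice in decision problems. Huck and Sarin (2004) prove convergence in generic games and find that limited-memory players do weakly better there than in decision problems. Theorem 3 is the counterpart of that finding for subjective games.

The observation that abandoned actions retain low assessments belongs to this literature; see also Denrell and March (2001). It underlies Theorem 1(i) and Step 2 of the main proof. Steps 1, 3 and 4 supply what is needed when there are several columns and beliefs move among them.

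Proving absorption by constructing a path of positive probability is a standard method for learning with bounded recall (Young 1993; Hurkens 1995). The count in Step 4, where one large value may be replaced by several smaller ones, is in the spirit of the multiset ordering of Dershowitz and Manna (1979). Oechssler and Schipper (2003) study experimentally whether subjects learn the payoff structure of the game they play.
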